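\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\cR}{\mathcal R}

\title[Scaling Limits of Nearest Neighbor Regression for Optimal Switching]{Scaling Limits of Nearest Neighbor Regression for Optimal Switching: When Wrong Values Give Right Decisions}
\author{Claude}
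\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Backward induction with $k$-nearest neighbor ($k$-NN) regression has been seen to give near-optimal switching decisions together with badly biased values. We show how the two coexist by finding the limit of the whole algorithm as the numbers $M$ of paths and $N$ of dates grow together, with $N$ at most polynomial in $M$ and $k\le M^{1-\delta}$. The market has any dimension. Neighbors are chosen using $r$ fixed features, such as principal components, which determine the payoffs and have a smooth, light-tailed density $p_t$. We assume that $k\ge M^{2/(r+2)+\delta}$, or that new samples are drawn for each date, in which case $k$ may be fixed. If $N(k/M)^{2/r}\to\infty$, the algorithm forgets the market dynamics and values the facility in an artificial market with density proportional to $p_t^{2+2/r}$. For $k$ in the first range, a margin condition, and switching costs of size $\eps=O(N^{-1/2-\delta})$, its decisions are still asymptotically optimal when $\eps N(k/M)^{2/r}\to0$, and this threshold is sharp. In a centered Ornstein--Uhlenbeck market with linear payoffs and costs of order $1/N$, the strategy then earns the full a posteriori value in the limit, while predicting only the fraction $\sqrt{r/(2r+2)}$ of it.
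\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The owner of a flexible plant wants two things from a numerical method: a rule for when to change production mode, and an estimate of what the plant will earn. In \emph{Optimal Switching} (OS), regression Monte Carlo produces both from one backward induction. The usual theory justifies the rule by first proving that the estimated values converge.

Andersson, Avelin and Olofsson~\cite{AAO} found a method that does not fit this pattern. On a power plant problem in dimensions $10$ to $50$, $k$-NN regression on six principal components earned more than $99\%$ of what a manager with perfect foresight would earn. Its prediction of those earnings was wrong by about $30\%$. They proved concentration bounds for a single regression step, and left open what happens over the whole induction.

This paper identifies what the whole induction computes. Each regression moves the state to a random neighbor. Neighbors lie slightly more often on the side where the data are denser, so every date adds a small diffusion and a small drift toward high density. With $M$ paths, $r$ features and time step $\dt$, this artificial motion runs at the speed
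\[
  \gamma=\frac{(k/M)^{2/r}}{\dt}.
\]
When $\gamma$ is large it overwhelms the market, even if each regression is consistent. A decision, however, only has to look far enough ahead to recover one switching cost. For costs of size $\eps$, the decisions therefore depend on $\eps\gamma$ instead of $\gamma$.

Throughout, the payoffs depend on the market through fixed features with a smooth, light-tailed density $p_t$, and the switching costs do not depend on the state. One inner sample is used per training point. Our contributions are the following:
\begin{itemize}
\item \textbf{The limit of the values}: For large $k$, we identify the limit when $\gamma\to\infty$, at every scale of the switching costs. It depends on the market only through $p_t$, and it weights states by $p_t^{2+2/r}$ (Theorem~\ref{thm:fast}). With new samples at each date, the same holds for any $k\ge1$ away from one critical cost scale. For diffusions with bounded payoffs and large $k$, we also identify the limit for bounded $\gamma$ (Theorem~\ref{thm:finite}).
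\item \textbf{A sharp threshold for the decisions}: For large $k$, a margin condition and costs $\eps=O(N^{-\theta})$ with $\theta>1/2$, the strategy is asymptotically optimal when $\eps\gamma\to0$ (Theorem~\ref{thm:dec}). If $\eps\gamma$ stays away from zero, it can lose almost everything (Theorem~\ref{thm:converse}).
\item \textbf{A universal bias}: In Ornstein--Uhlenbeck markets with centered features, linear payoffs, costs of order $\dt$ and $\gamma\to\infty$, the three performance metrics of~\cite{AAO} have explicit limits that depend only on $r$ (Corollary~\ref{cor:gauss}).
\end{itemize}

\section{Literature overview}

Regression Monte Carlo became standard with~\cite{LS,TVR} and was brought to OS in~\cite{CL}. The closest analysis of a full backward induction is~\cite{ACLP}, for regression on hypercubes. Its error bound contains the cell size divided by the time step, so it is informative only when the cells are much smaller than $\dt$. Recent work includes an error analysis of a randomized scheme with local regression~\cite{Rand} and computable dual bounds~\cite{YW}. For optimal stopping with a fixed number of dates, \cite{Bel} shows that under a margin condition the strategy converges faster than the continuation values. In all of these works the estimated values converge to the true ones. Our subject is the range where they do not.

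Several ingredients are known. Dynamic programming with an averaging regression solves a control problem for another Markov chain~\cite{Gor,OS}, and such chains can be studied through their local moments~\cite{KD}. An interpolation error of the form $(\Delta x)^2/\dt$ is familiar from semi-Lagrangian schemes~\cite{DJ}. For a fixed point cloud on a compact domain, the generator of the walk on a $k$-NN graph was computed in~\cite{THJ} and its stationary law in~\cite{HSJ}. The operator~\eqref{eq:A} and the exponent $2+2/r$ come from these two papers. We also use the occupation measure method of~\cite{Kur} and the Markovian projection of~\cite{Gyo}.

What is added here is the limit of the switching algorithm, in which the cloud is unbounded and moves with the market, and the separate threshold for its decisions.

\section{Setup of the problem}

\subsection{The production facility}
The market is a Markov process $X_t\in\R^d$, $0\le t\le T$. The regression sees the features $Z_t=\Psi_t(X_t)\in\R^r$, where $\Psi_t$ is deterministic. The identity map gives plain $k$-NN, and a projection on population principal components gives PCA-$k$-NN. We assume that $Z$ has c\`adl\`ag paths. It need not be Markov.

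There are $D\ge2$ modes with Lipschitz payoffs $f_j(t,z)$, and we put $f^*=\max_jf_j$. Switching from $i$ to $j$ costs $\eps c_{ij}$. Here $\eps>0$ is a scale, and the fixed numbers $c_{ij}$ satisfy
\[
  c_{ii}=0,\qquad c_{ij}>0\ \ (i\ne j),\qquad c_{il}\le c_{ij}+c_{jl}.
\]
Decisions are taken at $t_n=n\dt$, $0\le n<N$, where $\dt=T/N$. We write $Z_n=Z_{t_n}$ and $\br z=1+|z|$.

\begin{assumption}\label{ass:density}
$Z_t$ has a density $p_t=e^{-U_t}$. The functions $U,\partial_tU,\nabla U,\nabla^2U$ are continuous on $[0,T]\times\R^r$ and have polynomial growth. For some $a,R_0>0$,
\[
  U_t(z)\ge a|z|\quad\text{and}\quad \Delta p_t(z)\ge a\,p_t(z)\qquad\text{when }|z|\ge R_0 .
\]
\end{assumption}

\begin{assumption}\label{ass:incr}
For every $b\ge2$ there are $C,q$ such that, for all $t<u$ and all $z$,
\[
  \big|\E[Z_u-Z_t\mid Z_t=z]\big|+\E\big[|Z_u-Z_t|^b\mid Z_t=z\big]\le C(u-t)\br z^q .
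\]
\end{assumption}

\begin{remark}\label{rem:OU}
Assumption~\ref{ass:incr} allows jumps. Both assumptions hold if $X$ is an Ornstein--Uhlenbeck process of any dimension with Gaussian initial law, $\Psi_t$ is affine and $C^1$ in $t$, and the covariance $\Sigma_t$ of $Z_t$ is nonsingular on $[0,T]$. Indeed, $\Delta p_t/p_t=|\Sigma_t^{-1}(z-\E Z_t)|^2-\operatorname{tr}\Sigma_t^{-1}$. Given $Z_t=z$, the increment is Gaussian with mean $O((u-t)\br z)$ and covariance $O(u-t)$.
\end{remark}

\subsection{The algorithm}
At date $n$ we have $M$ independent copies $(Z_n^s,\widetilde Z_{n+1}^s)$ of $(Z_n,Z_{n+1})$. In~\cite{AAO} the first entries come from $M$ trajectories shared by all dates, and the second entries come from new one-step transitions. Let $\mathcal N_n(z)$ index the $k$ points $Z^s_n$ closest to $z$, with ties broken by index, and put
\[
  \hP_n\varphi(z)=\frac1k\sum_{s\in\mathcal N_n(z)}\varphi(\widetilde Z^s_{n+1}).
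\]
Starting from $\hV_i(t_N,\cdot)=0$, the algorithm computes
\begin{equation}\label{eq:alg}
  \cR_j(t_n,\cdot)=\hP_n\hV_j(t_{n+1},\cdot),\qquad
  \hV_i(t_n,z)=\max_j\big[\dt\,f_j(t_n,z)-\eps c_{ij}+\cR_j(t_n,z)\big].
\end{equation}
The learned strategy moves from mode $i$ to any maximizer $j$ in~\eqref{eq:alg}.

The parameters $N,k,\eps$ depend on $M$, and all limits are taken as $M\to\infty$.

\begin{assumption}\label{ass:par}
$N\to\infty$, and for some $\delta>0$ we have $N\le M^{1/\delta}$ and $1\le k\le M^{1-\delta}$.
\end{assumption}

We consider two sampling regimes.
\begin{itemize}
\item[(S)] \emph{Shared trajectories.} The samples at different dates may be dependent in any way, and $k\ge M^{2/(r+2)+\delta}$.
\item[(F)] \emph{Fresh samples.} The samples at different dates are independent, and $k\ge 1$ is arbitrary.
\end{itemize}
Regime (S) includes the classical choice $k\asymp M^{4/(r+4)}$ for twice differentiable regression functions. In both regimes we set
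\[
  h=(k/M)^{1/r},\qquad \gamma=h^2/\dt .
\]

\subsection{Metrics}
Fix the initial mode $i$, and run the learned strategy on a market path independent of the training data. Let $V^{\cR}$ be its expected profit given the training data. Let $V^{\rm ap}$ be the expected profit of the a posteriori strategy, which is optimal for the realized path. Both are averaged over $X_0$, and the true optimal value lies between them.

Following~\cite{AAO}, the \emph{decision quality} $Q^{\cR}$ is the expected fraction of dates at which these two strategies use the same mode. The \emph{value capture} and the \emph{internal consistency} are
\[
  \kappa^{\cR}=\frac{V^{\cR}}{V^{\rm ap}},\qquad
  C^{\cR}=\frac1{1+|V^{\cR}-\hV_i(0,Z_0)|/|V^{\rm ap}|}.
\]
Finally, $V^*=\int_0^T\!\int f^*(t,z)p_t(z)\,dz\,dt$ is the value when switching is free.

\section{Theoretical results for the backward induction}

Assumptions~\ref{ass:density}, \ref{ass:incr} and~\ref{ass:par} are in force from now on. Let $\omega_r$ be the volume of the unit ball. The artificial motion has the generator
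\begin{equation}\label{eq:A}
  A_t\varphi=\frac{(\omega_rp_t)^{-2/r}}{2(r+2)}\big(\Delta\varphi+2\nabla\log p_t\cdot\nabla\varphi\big),
\end{equation}
and its invariant law is
\[
  \pi_t(dz)=\frac{p_t(z)^{2+2/r}\,dz}{\int p_t(y)^{2+2/r}\,dy}.
\]
We write $\pi_t(g)=\int g(t,z)\,\pi_t(dz)$.

\subsection{The estimated values}
Freeze $t$, and consider the switching problem on $[0,S]$ for the diffusion with generator $A_t$ started at $z$. The payoffs are $f_j(t,\cdot)$, the costs are $e\,c_{ij}$ for some $e>0$, and the initial mode is free. Call its value $v_S(t,z)$, and let
\[
  \Lambda_t(e)=\lim_{S\to\infty}\pi_t(v_S)/S
\]
be the long-run profit rate. The proof below shows that this limit exists.

\begin{theorem}\label{thm:fast}
Assume {\rm(S)} or {\rm(F)}, and let $\gamma\to\infty$. For every $i$ and $z$ the following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\eps\gamma\to0$, then $\hV_i(0,z)\to\int_0^T\pi_t(f^*)\,dt$.
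\item[(ii)] If $\eps\gamma\to e\in(0,\infty)$ and {\rm(S)} holds, then $\hV_i(0,z)\to\int_0^T\Lambda_t(e)\,dt$.
\item[(iii)] If $\eps\gamma\to\infty$, then, with $j_{-1}=i$,
\[
  \hV_i(0,z)-\max_{j_0,\dots,j_{N-1}}\sum_{n<N}\big[\dt\,\pi_{t_n}(f_{j_n})-\eps c_{j_{n-1}j_n}\big]\to0 .
\]
\end{enumerate}
\end{theorem}

None of these limits depends on the starting point or on the dynamics beyond the marginals $p_t$. Case (iii) includes fixed costs, for which the algorithm ends up valuing a deterministic schedule.

For bounded $\gamma$ the market dynamics survive. Suppose that for every $\varphi\in C_c^\infty(\R^r)$
\begin{equation}\label{eq:L}
  \frac{\E[\varphi(Z_u)-\varphi(Z_t)\mid Z_t=z]}{u-t}\to L_t\varphi(z)\qquad\text{as }u\downarrow t,
\end{equation}
uniformly in $t$ and locally uniformly in $z$, where $L_t$ is a diffusion generator with continuous coefficients. This is the generator of the Markovian projection of $Z$.

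\begin{theorem}\label{thm:finite}
Assume {\rm(S)} and~\eqref{eq:L}, with bounded payoffs and fixed $\eps$. Let $\gamma\to\gamma_0\in[0,\infty)$, and suppose that the martingale problem for $L_t+\gamma_0A_t$ is well posed. Then $\hV_i(0,z)$ converges in probability to the value of the continuous-time switching problem for the diffusion with generator $L_t+\gamma_0A_t$. If $\gamma_0>0$, there are bounded Lipschitz payoffs for which this limit, averaged over $Z_0$, differs from the true value.
\end{theorem}

\begin{remark}
Under (S) we have $k\to\infty$ and $k/M\to0$, so each single regression is consistent. The two theorems show that this does not carry over to the induction. For that one needs $M/k\gg N^{r/2}$.
\end{remark}

\subsection{The decisions}
We use the margin condition
\begin{equation}\label{eq:margin}
  \P\big(|f_i-f_j|(t,Z_t)\le\eta\big)\le C\eta\qquad\text{for all }t,\ \eta>0,\ i\neq j .
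\end{equation}

\begin{theorem}\label{thm:dec}
Assume~\eqref{eq:margin} and one of the following.
\begin{enumerate}
\item[(i)] Regime {\rm(S)} holds, $\eps=O(N^{-\theta})$ for some $\theta>1/2$, and $\eps\gamma\to0$.
\item[(ii)] $\eps=O(1/N)$, $N$ is at least a positive power of $M$, and $\E|Z_u-Z_t|^b\le C_b|u-t|^{b/2}$ for all $b\ge2$. Here any $k\ge1$ and any dependence between dates are allowed.
\end{enumerate}
Then $V^{\rm ap}\to V^*$, and in probability $V^{\cR}\to V^*$ and $Q^{\cR}\to1$.
\end{theorem}

The condition $\eps\gamma\to0$ in (i) cannot be weakened.

\begin{theorem}\label{thm:converse}
Assume {\rm(S)}, $\eps\to0$ and $\liminf\eps\gamma>0$. For every $\eta>0$ there is a fixed two-mode problem, with Lipschitz payoffs satisfying~\eqref{eq:margin}, whose optimal value tends to $V^*>0$ and for which $\P(V^{\cR}\le\eta V^*)\to1$.
\end{theorem}

For the costs in Theorem~\ref{thm:dec}(i), good decisions thus need $M/k\gg(\eps N)^{r/2}$. This is smaller by the factor $\eps^{r/2}$ than the requirement for good values.

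\subsection{The Gaussian case}

\begin{corollary}\label{cor:gauss}
Let the market be as in Remark~\ref{rem:OU}, with $\E Z_t=0$, and let $f_j(t,z)=a_j\cdot z$ for distinct vectors $a_j$. Assume {\rm(S)} or {\rm(F)}, $\eps=O(1/N)$ and $\gamma\to\infty$. Then, in probability,
\[
  Q^{\cR}\to1,\qquad \kappa^{\cR}\to1,\qquad
  \frac{\hV_i(0,Z_0)}{V^{\cR}}\to\sqrt{\frac r{2r+2}},\qquad
  C^{\cR}\to\Big(2-\sqrt{\frac r{2r+2}}\,\Big)^{-1}.
\]
\end{corollary}

\section{Discussion and conclusion}

\subsection{Interpretation of the numerical results}
The explanation offered in~\cite{AAO} for the bias is flat extrapolation in poorly sampled regions. The mechanism found here also acts where the data are dense, and it persists when the neighborhoods shrink to points. It removes more than half of the variance of a Gaussian market.

The high-dimensional experiment of~\cite{AAO} has $r=6$, $M=20000$, $k=10$ and $N=180$. This gives $Nh^2\approx14$, and the switching cost is about $8\dt$. For $d=10,\dots,50$ the reported value capture exceeds $0.99$, and the internal consistency lies between $0.735$ and $0.779$. For $r=6$, Corollary~\ref{cor:gauss} gives the limits $1$ and $0.743$. The agreement is only suggestive. That experiment has jumps and uncentered payoffs, it combines a small $k$ with shared trajectories, and the sign of its bias is not reported.

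\subsection{Limitations and future work}
For a fixed $k$ with shared trajectories, we have proved the result on decisions, Theorem~\ref{thm:dec}(ii), but no limit for the values. That case leads to a walk in a slowly changing random environment and remains open. We have not treated principal components estimated from the training sample, payoffs that depend on discarded coordinates, or state-dependent costs. We do not know whether the restriction $\theta>1/2$ in Theorem~\ref{thm:dec} is necessary.

\appendix

\section{One step of the algorithm}

The constants $C,q$ may change from line to line, but they do not depend on $M$. A \emph{test function} is an element of $C_c^\infty([0,T]\times\R^r)$. We write $\varphi_n=\varphi(t_n,\cdot)$ and $A\varphi(t,z)=A_t\varphi(t,\cdot)(z)$.

Call an event \emph{negligible} if its probability is $O(M^{-J})$ for every $J$. Put $\ell=\log^2M$, and let $G$ be the event that all the points $Z_n^s,\widetilde Z^s_{n+1}$ have norm at most $\ell$. By Assumption~\ref{ass:density}, the complement of $G$ is negligible. We place the training sets for all $M$ on one probability space, so that the Borel--Cantelli lemma applies.

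We begin with exact averages over balls. Let $B$ be the open ball centered at $z$ with $p_t$-mass $m$, let $\rho$ be its radius, and put $\Av\varphi=m^{-1}\int_B\varphi(t,y)\,p_t(y)\,dy$.

\begin{lemma}\label{lem:ball}
The following statements hold uniformly in $t$ as $m\to0$.
\begin{enumerate}
\item[(a)] $m^{1/r}/C\le\rho\le\br z$. Given $R$, we have $\rho\le C_Rm^{1/r}$ for $|z|\le R+1$, while $B$ is disjoint from $\{|y|\le R\}$ for $|z|>R+1$.
\item[(b)] For a test function $\varphi$, $\Av\varphi-\varphi(t,z)=m^{2/r}(A\varphi(t,z)+o(1))$ uniformly in $z$. For $\varphi=U$ the same holds locally uniformly in $z$.
\item[(c)] For $|z|>R_0+1$, $\;U_t(z)-\Av U\ge C^{-1}\min\{1,\ \rho^2+m^{2/r}e^{2a|z|/r}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density is bounded above, and it is bounded below on compact sets. This gives the bounds involving $m^{1/r}$. It also shows that for small $m$ the ball $B$ contains no unit ball centered in $\{|y|\le R+1\}$. If $\rho>\br z$, then $B$ contains the unit ball at the origin. If $|z|>R+1$ and $B$ meets $\{|y|\le R\}$, then $B$ contains the unit ball at $(R+1)z/|z|$. Both cases are therefore excluded.

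(b) For bounded $z$ we have $m=\omega_r\rho^rp_t(z)(1+o(1))$. The uniform law on $B$ has covariance $\rho^2I/(r+2)$. Expanding $p_t$ to first order and $\varphi$ to second order gives
\[
  \Av\varphi-\varphi=\frac{\rho^2}{2(r+2)}\big(\Delta\varphi+2\nabla\log p_t\cdot\nabla\varphi\big)+o(\rho^2).
\]
For a test function and large $|z|$, all terms vanish by (a).

(c) Let $\lambda=\log\big(m/(\omega_r\rho^rp_t(z))\big)$. By Jensen's inequality,
\[
  \Av U\le\log\Av(1/p)=U_t(z)-\lambda .
\]
By (a), $\Delta p_t\ge ap_t$ on $B$. In particular $p_t$ is subharmonic there, so its mean over any smaller concentric ball is at least $p_t(z)$. The mean of $p_t$ over the sphere of radius $u\le\rho$ has derivative $u/r$ times the mean of $\Delta p_t$ over the enclosed ball. This derivative is thus at least $aup_t(z)/r$. Integrating gives
\[
  e^\lambda\ge1+\frac{a\rho^2}{2(r+2)},\qquad\text{so}\qquad \lambda\ge(\rho^2\wedge1)/C .
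\]
If $\lambda>1$ we are done. Otherwise $\rho^2=(m/\omega_r)^{2/r}e^{2(U_t(z)-\lambda)/r}\ge m^{2/r}e^{2a|z|/r}/C$, and (c) follows.
\end{proof}

For fixed $n$ and $z$, let $\widehat m$ be the $p_{t_n}$-mass of the ball around $z$ that reaches the $(k+1)$-st neighbor. It is the $(k+1)$-st order statistic of $M$ uniform variables. Given $\widehat m$, the $k$ selected pairs, in random order, are independent copies of $(Z_n,Z_{n+1})$ conditioned on $Z_n$ lying in that ball.

Under (S) put $K_n=\hP_n$ and $\bar h=h$. Under (F) put $K_n=\E\hP_n$ and $\bar h^2=\E\,\widehat m^{2/r}$. The moments of the Beta law give $\bar h\asymp h$.

\begin{lemma}\label{lem:step}
Fix a test function $\varphi$. Under {\rm(F)}, and almost surely under {\rm(S)}, the following estimates hold for large $M$, uniformly in $n<N$ and $|z|\le\ell$. For some $q$,
\begin{equation}\label{eq:cons}
  K_n\varphi_{n+1}(z)-\varphi_n(z)=\bar h^2A\varphi(t_n,z)+o(h^2)+O(\dt\br z^q).
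\end{equation}
If $\gamma\to\infty$, then for every $q$ there is a deterministic constant $C_q$ with
\begin{equation}\label{eq:lyap}
  K_nU_{t_{n+1}}(z)\le U_{t_n}(z)-h^2\br z^q+C_qh^2 .
\end{equation}
Under {\rm(S)} and~\eqref{eq:L}, for $\varphi$ independent of $t$ and for bounded $z$, the last term of~\eqref{eq:cons} can be replaced by $\dt\,L_{t_n}\varphi(z)+o(\dt)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the test function or $U$. We separate the market step from the sampling error.

\emph{The market step.} Put $W=\varphi_{n+1}(Z_{n+1})-\varphi_n(Z_n)$. Taylor's formula and Assumption~\ref{ass:incr} give, for each $b\ge2$,
\[
  |\E[W\mid Z_n=y]|+\E[|W|^b\mid Z_n=y]\le C\dt\br y^q .
\]
For small $\widehat m$, points of the ball satisfy $\br y\le2\br z$. Hence, with $m=\widehat m$,
\begin{equation}\label{eq:mean}
  \E[\hP_n\varphi_{n+1}(z)\mid\widehat m]=\Av\varphi+O(\dt\br z^q).
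\end{equation}
In the situation of the last assertion of the lemma, $\rho\to0$ and the error term equals $\dt\,L_{t_n}\varphi(z)+o(\dt)$.

If $m\le M^{-\delta/2}$, then $m^{2/r}\br z^q\to0$ uniformly on $|z|\le\ell$. By Lemma~\ref{lem:ball}(c), for all $H$ and $q$ there is therefore an $R_1$ such that, for large $M$,
\begin{equation}\label{eq:tail}
  U_{t_n}(z)-\Av U\ge Hm^{2/r}\br z^q+(\rho^2\wedge1)/C\qquad\text{for }R_1\le|z|\le\ell .
\end{equation}
For $|z|\le R_1$ the left side is $O(m^{2/r})$. It suffices to prove~\eqref{eq:lyap} for large $q$, so we may use the same $q$ in~\eqref{eq:mean} and~\eqref{eq:tail}.

\emph{Regime {\rm(F)}.} The event $\{\widehat m>M^{-\delta/2}\}$ is negligible by Chernoff's bound. Its contribution is $o(h^2)$ by the Cauchy--Schwarz inequality, since $|\hP_n\varphi_{n+1}|\le\sum_s|\varphi_{n+1}(\widetilde Z_{n+1}^s)|$. Now average~\eqref{eq:mean} over $\widehat m$. Lemma~\ref{lem:ball}(b) gives~\eqref{eq:cons}. When $\dt\le h^2$, \eqref{eq:tail} with large $H$ gives~\eqref{eq:lyap}.

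\emph{Regime {\rm(S)} at a fixed point.} Outside a negligible event, $\widehat m=h^r(1+o(1))$. The lower bound on $k$ gives $kh^2\ge M^\delta$. Given $\widehat m$, each of the $k$ terms $\varphi_{n+1}(\widetilde Z^s_{n+1})-\varphi_n(z)$ has $b$-th absolute moment at most $C\ell^q(\dt+\rho^b)$. Let $b\ge\max\{2,2/\delta\}$. By Rosenthal's inequality, their centered average has $L^b$ norm at most
\[
  C\ell^q\big[k^{-1/2}(\sqrt{\dt}+\rho)+k^{-1+1/b}\big]
  \le C\ell^qM^{-\delta/2}\big(h\sqrt{\dt}+h\rho+h^2\big).
\]
Since $b$ is arbitrary, Markov's inequality bounds the sampling error by $M^{-\delta/4}(h\sqrt{\dt}+h\rho+h^2)$ outside a negligible event. As $h/C\le\rho\le1+\ell$, this is $o(\dt+\rho^2\wedge1)$.

For $\varphi=U$, this error is absorbed by~\eqref{eq:tail} when $|z|\ge R_1$, and it is $o(h^2)$ otherwise. For a test function, Lemma~\ref{lem:ball}(a) leaves two cases. Either $\rho=O(h)$, or $\varphi_n$ vanishes on the ball and the terms with $\rho$ do not arise. In both cases the error is $o(h^2+\dt)$. This proves all the assertions at a fixed $(n,z)$, outside a negligible event.

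\emph{Uniformity under {\rm(S)}.} By a union bound, the assertions hold at all dates and all points of an $\eta$-net of $\{|z|\le\ell\}$, where $\eta=M^{-J}$. Let $z'$ be a net point with $|z-z'|\le\eta$. The distance to the $(k+1)$-st neighbor is $1$-Lipschitz. The points indexed by $\mathcal N_n(z)\triangle\mathcal N_n(z')$ therefore have distances to $z'$ in an interval of length $4\eta$.

The probability that $G$ holds and $r+2$ points have this property, for some date and some net point, is at most
\[
  CN(\ell/\eta)^rM^{r+2}(\ell^{r-1}\eta)^{r+1}.
\]
This is summable in $M$ for large $J$. So almost surely the two neighbor sets eventually differ in at most $r+1$ indices, and $|\hP_n\varphi_{n+1}(z)-\hP_n\varphi_{n+1}(z')|\le C\ell^q/k=o(h^2)$. Replacing $z'$ by $z$ in the remaining terms changes them by $o(h^2+\dt)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:fast} and~\ref{thm:finite}}

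Given the training data, let $Y$ be the Markov chain with $Y_0=z$ and kernels $\hP_n$. Equation~\eqref{eq:alg} is the dynamic programming equation for $Y$. Thus $\hV_i(0,z)$ is exactly the optimal switching value for this chain.

Choose smooth cutoffs $0\le\chi_R\le1$, $R\in\mathbb N$, with compact support and $\chi_R=1$ on $\{|y|\le R\}$. Let $\mathcal D$ be the algebra generated by products of these cutoffs with polynomials in $(t,z)$. It has a countable linear basis, so Lemma~\ref{lem:step} holds for all $\varphi\in\mathcal D$ outside a single null set. Every test function is a $C^2$-limit of elements of $\mathcal D$ with a common compact support.

\begin{lemma}\label{lem:unique}
The martingale problem for $A_t$, with $t$ frozen, is well posed. The measure $\pi_t$ is the only probability measure $\nu$ with $\int A_t\psi\,d\nu=0$ for all $\psi\in C_c^\infty(\R^r)$.
\end{lemma}

\begin{proof}
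The operator $A_t\psi$ is a constant multiple of $p_t^{-2-2/r}\operatorname{div}(p_t^2\nabla\psi)$, so $\pi_t$ is a solution. The coefficients are locally Lipschitz and nondegenerate. For $|z|\ge R_0$, $A_tU_t$ has the sign of
\[
  \Delta U_t-2|\nabla U_t|^2\le-\Delta p_t/p_t<0 .
\]
The diffusion is therefore unique in law and does not explode. Being nondegenerate, it has at most one invariant law. By Echeverr\'ia's theorem~\cite[Theorem 4.9.17]{EK}, every $\nu$ as in the statement is the marginal of a stationary solution of the martingale problem, and hence is invariant.
\end{proof}

Assume now that $\gamma\to\infty$. Under (S) we condition on training data for which Lemma~\ref{lem:step} holds and $G$ occurs for large $M$. Under (F) we use the joint law of the data and $Y$; the sample at date $n$ is then independent of $Y_0,\dots,Y_n$. In both cases $Y$ is Markov with kernels $K_n$.

All sums along $Y$ are stopped at $\zeta=N\wedge\inf\{n:|Y_n|>\ell\}$. On $G$ we have $\zeta=N$. Since $G$ depends only on the data and $\P(G)\to1$, bounds in $L^1$ for stopped sums give bounds in probability for the conditional expectations of the full sums given the data. Let
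\[
  \Gamma=\sum_{n<\zeta}\dt\,\delta_{(t_n,Y_n)}
\]
be the occupation measure.

\begin{lemma}\label{lem:avg}
For every continuous $g$ of polynomial growth, $\Gamma(g)\to\int_0^T\pi_t(g)\,dt$ in $L^1$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:lyap} along $Y$ and use that $U$ is bounded below. For every $q$ this gives
\begin{equation}\label{eq:mom}
  \E\,\Gamma(\br\cdot^q)\le C_qT+(U_0(z)-\inf U)/\gamma .
\end{equation}
Hence the random measures $\Gamma$ are tight and $\Gamma(g)$ is bounded in $L^2$.

Let $\varphi\in\mathcal D$. Applying~\eqref{eq:cons} to $\varphi$ and $\varphi^2$ gives, for $|w|\le\|\varphi\|_\infty$ and $|y|\le\ell$,
\begin{equation}\label{eq:square}
  K_n(\varphi_{n+1}-w)^2(y)-(\varphi_n(y)-w)^2\le C(h^2+\dt\br y^q).
\end{equation}
The choice $w=\varphi_n(y)$ shows that the martingale differences $\xi_n=\varphi_{n+1}(Y_{n+1})-K_n\varphi_{n+1}(Y_n)$ satisfy $\E\sum_{n<\zeta}\xi_n^2=O(\gamma)$. For an interval $I$ of dates, telescoping~\eqref{eq:cons} gives
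\begin{equation}\label{eq:block}
  \Big|\sum_{n\in I}\dt\,A\varphi(t_n,Y_n)\Big|\le\frac C\gamma\Big(1+\Big|\sum_{n\in I}\xi_n\Big|+\sum_{n\in I}\dt\br{Y_n}^q\Big)+o(1)\,|I|\dt .
\end{equation}
Taking all dates, we get $\Gamma(A\varphi)\to0$ in $L^1$.

Any limit in law of $\Gamma$ has Lebesgue measure as its time marginal, so it has the form $dt\,\nu_t(dz)$. It annihilates $A\mathcal D$ almost surely. Since $\mathcal D$ is closed under multiplication by polynomials in $t$, it follows that $\int A_t\psi\,d\nu_t=0$ for almost every $t$ and all $\psi\in C_c^\infty(\R^r)$. By Lemma~\ref{lem:unique}, $\nu_t=\pi_t$. Thus $\Gamma\to dt\,\pi_t$ in probability, and~\eqref{eq:mom} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(i)]
No strategy earns more than $\Gamma(f^*)$. By Lemma~\ref{lem:avg}, it suffices to find a strategy adapted to $Y$ whose expected shortfall from $\Gamma(f^*)$ is small.

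Given $\eta>0$, choose $\varphi^j\in\mathcal D$ with $|\varphi^j-f_j|\le\eta$ for $|z|\le1/\eta$. Keep the current mode $j$ until $\varphi^j<\max_l\varphi^l-\eta$ at $(t_n,Y_n)$, and then switch to a maximizer. By~\eqref{eq:mom}, the expected loss of running payoff is at most $C\eta$.

Between consecutive switches, the vector $(\varphi^j(t_n,Y_n))_j$ moves a squared distance of at least $\eta^2/2$. Apply~\eqref{eq:square} and optional stopping on each such interval, with $w$ the value at its start. By~\eqref{eq:mom}, the expected sum of these squared distances is at most $C_\eta\gamma$. The expected switching cost is therefore at most $C_\eta\eps(1+\gamma)$, which tends to zero. Finally let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(iii)]
Put $F_j(t)=\pi_t(f_j)$. We first show that $f_j-F_j$ lies in the closure of $A\mathcal D$ in $L^1(dt\,\pi_t)$. Suppose that a bounded function $g$ annihilates $A\mathcal D$. For almost every $t$, the positive measure $(g+\|g\|_\infty+1)\pi_t$ is then a multiple of $\pi_t$, by Lemma~\ref{lem:unique}. So $g$ depends only on $t$, and it annihilates $f_j-F_j$. The claim follows from the Hahn--Banach theorem.

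Choose $\varphi^j\in\mathcal D$ such that $g_j=f_j-F_j-A\varphi^j$ has norm less than $\eta$. Fix $S\ge1$, and cut the dates into $O(\gamma/S)$ blocks $I$ of at most $\lceil S/h^2\rceil$ dates. Set
\[
  \Xi=\sum_j\Gamma(|g_j|)+\sum_j\sum_I\Big|\sum_{n\in I}\dt\,A\varphi^j(t_n,Y_n)\Big| .
\]
By the Cauchy--Schwarz inequality, $\sum_I\E|\sum_{n\in I}\xi_n|\le C_\eta\gamma/\sqrt S$. Lemma~\ref{lem:avg} and~\eqref{eq:block} now give
\[
  \limsup\E\,\Xi\le D\eta+C_\eta S^{-1/2}.
\]

Consider any mode sequence $(j_n)$, adapted or not, with total switching cost $\mathcal C$. It changes mode in at most $C\mathcal C/\eps$ blocks, and each block lasts a time $O(S/\gamma)$. Hence
\[
  \Big|\sum_n\dt\big(f_{j_n}(t_n,Y_n)-F_{j_n}(t_n)\big)\Big|\le\Xi+\alpha\,\mathcal C,
  \qquad \alpha=\frac{C_\eta S}{\eps\gamma}\to0 .
\]
Let $w(u)$ be the maximum of $\sum_n\dt\,F_{j_n}(t_n)-u\,\mathcal C$ over mode sequences. On $G$, every strategy earns at most $w(1-\alpha)+\Xi$, and some deterministic strategy earns at least $w(1+\alpha)-\Xi$. For $u\ge1/2$ a maximizing sequence has $\mathcal C\le4T\max_j\|F_j\|_\infty$. Therefore $w(1\pm\alpha)-w(1)\to0$. Let $S\to\infty$ and then $\eta\to0$.
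\end{proof}

The two remaining results use the diffusion approximation theorem (\cite[Section 11.2]{SV}, \cite[Section 7.4]{EK}), in the following form. Consider Markov chains with time step tending to zero. Suppose that, locally uniformly, the truncated first and second moments of a step per unit time converge to continuous coefficients, and steps exceeding any fixed size occur at a vanishing rate. If the martingale problem for these coefficients is well posed, then the chains converge in law to its solution, for every convergent sequence of starting times and points.

These hypotheses hold when the discrete generators converge locally uniformly on the time-independent elements of $\mathcal D$. To see this, apply the generators to $y\mapsto\chi_R(y)(y-z)^\alpha$ for multi-indices $|\alpha|\le4$.

\begin{lemma}\label{lem:stab}
Suppose that chains converge in this sense, on horizons that converge to a finite limit. Let the payoffs be uniformly bounded and converge locally uniformly to continuous functions, and let the cost scale converge to a positive number. Then the switching values converge, for every convergent sequence of starting points.
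\end{lemma}

\begin{proof}
A strategy that does at least as well as never switching makes a bounded expected number of switches. Take a time grid of mesh $\eta$, and on each cell hold the mode that the strategy uses at the start of the cell. By the triangle inequality, the costs do not increase. The running payoff changes only on cells containing a switch. So restricting decisions to the grid loses $O(\eta)$, uniformly for the chains and the diffusion.

On a fixed grid, the values are given by finitely many dynamic programming steps. The property that $w_M(z_M)\to w(z)$ whenever $z_M\to z$ passes through each step, by weak convergence and the extended continuous mapping theorem. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(ii)]
Let $\bar c=\max c_{ij}$ and $a_S=\pi_t(v_S)$. Splitting and concatenating strategies gives
\[
  a_{S+S'}\le a_S+a_{S'}\le a_{S+S'}+e\bar c .
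\]
Thus $\Lambda_t(e)$ exists and $|a_S/S-\Lambda_t(e)|\le e\bar c/S$. Truncating the payoffs at $\pm H$ changes both $\hV$ and $\Lambda_t$ by $O(1/H)$, by~\eqref{eq:mom} and the moments of $\pi_t$. We may therefore take the payoffs bounded.

Let $b=\lfloor S/h^2\rfloor$. For $n\le N-b$, let $w_n(y)$ be the optimal value for $Y$ over the dates $n,\dots,n+b-1$, given $Y_n=y$ and with free initial mode. Then $\gamma w_n$ is the value of a problem with time step $h^2$ and cost scale $\eps\gamma$. These dates span a time $b\dt\to0$. If $t_n\to t$, then~\eqref{eq:cons} shows that the rescaled generators converge to $A_t$. By Lemma~\ref{lem:stab}, $\gamma w_n(y_M)\to v_S(t,y)$ whenever $(t_n,y_M)\to(t,y)$. Hence $v_S$ is continuous, and the convergence is locally uniform and bounded.

Cut the horizon into blocks of $b$ dates, with any offset. The value $\hV_i(0,z)$ differs from the sum of $\E w_n(Y_n)$ over the starts of the complete blocks by at most
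\[
  \eps\bar c\,(N/b+2)+Cb\dt=e\bar cT/S+o(1).
\]
Average over the $b$ offsets. By Lemma~\ref{lem:avg}, the averaged sum satisfies
\[
  \frac1{bh^2}\sum_{n\le N-b}\dt\,\E[\gamma w_n(Y_n)]\to\frac1S\int_0^T\pi_t(v_S)\,dt .
\]
Let $S\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:step}, almost surely
\[
  (\hP_n\varphi-\varphi)/\dt-(L_{t_n}+\gamma_0A_{t_n})\varphi\to0
\]
locally uniformly, for all time-independent $\varphi\in\mathcal D$. The diffusion approximation theorem and Lemma~\ref{lem:stab} give the convergence.

Let $\gamma_0>0$, and take all payoffs equal to one bounded Lipschitz function $f$, so that switching is useless. Suppose that the averaged limit were the true value for every such $f$. Then the limit diffusion started from $p_0$ would have the marginals $p_t$. By~\eqref{eq:L}, Assumption~\ref{ass:incr} and dominated convergence, $p_t$ solves the forward equation for $L_t$. It would also solve the forward equation for $L_t+\gamma_0A_t$, so $\int A_t\psi\,p_t\,dz=0$ for all $\psi\in C_c^\infty(\R^r)$. By Lemma~\ref{lem:unique}, $p_t$ would be proportional to $p_t^{2+2/r}$, and hence constant on $\R^r$. This is impossible.
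\end{proof}

\section{Proofs of Theorems~\ref{thm:dec} and~\ref{thm:converse} and Corollary~\ref{cor:gauss}}

We first note that when $\eps\to0$, both the optimal value and $V^{\rm ap}$ tend to $V^*$. They are at most $\E\sum_n\dt\,f^*(t_n,Z_n)=V^*+o(1)$. Conversely, moving to the best-paying mode at intervals of length about $\eta$ loses $O(\sqrt\eta+\eps/\eta)$, by Assumption~\ref{ass:incr}.

Put $Q_j=\dt\,f_j+\cR_j$, so that $\hV_i=\max_j(Q_j-\eps c_{ij})$. The triangle inequality gives $\hV_j-\hV_i\le\eps c_{ij}$. Since all modes use the same neighbors, it follows that
\begin{equation}\label{eq:poly}
  \cR_j-\cR_i\le\eps c_{ij}.
\end{equation}
The next lemma is deterministic and requires no accuracy of the values.

\begin{lemma}\label{lem:barrier}
Let $\Omega\subset[0,T)\times\R^r$, and suppose that $f_j\ge f_l+\eta$ on $\Omega$ for all $l\ne j$. Let $\psi\ge0$ equal $1$ outside $\Omega$, and suppose that
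\begin{equation}\label{eq:barrier}
  2\eps\bar c\,\big(\hP_n\psi_{n+1}(z)-\psi_n(z)\big)<\eta\dt\qquad\text{whenever }(t_n,z)\in\Omega .
\end{equation}
Then at every $(t_n,z)$ where $\psi=0$, the learned strategy chooses $j$, whatever its current mode.
\end{lemma}

\begin{proof}
Let $u_n=\max_l(\hV_l-\hV_j+\eps c_{lj})(t_n,\cdot)$, so that $0\le u_n\le2\eps\bar c$. On $\Omega$, for $l\ne j$ and any $i$, the triangle inequality gives
\begin{equation}\label{eq:compare}
  (Q_l-\eps c_{il})-(Q_j-\eps c_{ij})\le Q_l-Q_j+\eps c_{lj}\le\hP_nu_{n+1}-\eta\dt .
\end{equation}
Maximize over $l$ and $i$, and use $\hV_j\ge Q_j$. This gives $u_n\le(\hP_nu_{n+1}-\eta\dt)^+$ on $\Omega$.

The bound $u_n\le2\eps\bar c\,\psi_n$ holds outside $\Omega$, and in particular for $n=N$. By~\eqref{eq:barrier} and backward induction it holds everywhere. At a zero of $\psi$, the right side of~\eqref{eq:compare} is therefore strictly negative, and $j$ is the only maximizer.
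\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
\emph{The running payoff.} Fix $\eta>0$, and set
\begin{align*}
  \Omega_j&=\{t<T,\ |z|<2/\eta,\ f_j>\max\nolimits_{l\ne j}f_l+\eta\},\\
  \Omega_j'&=\{t\le T-\eta,\ |z|\le1/\eta,\ f_j\ge\max\nolimits_{l\ne j}f_l+2\eta\}.
\end{align*}
Take a test function $0\le\varphi\le1$ that is supported in $\Omega_j$ and equals $1$ on $\Omega_j'$. Put $\psi=1-\varphi$. We check that, almost surely, \eqref{eq:barrier} holds on $\Omega_j$ for large $M$.

In case (i), \eqref{eq:cons} bounds its left side by $C\eps(h^2+\dt)=C(\eps\gamma+\eps)\dt=o(\dt)$.

In case (ii), Chernoff's bound shows that any fixed ball eventually contains more than $k$ training points at every date. The neighbor radii therefore tend to zero uniformly on $\Omega_j$. The moment condition with large $b$ and a union bound give $\max_{n,s}|\widetilde Z^s_{n+1}-Z^s_n|\to0$. Since $\psi$ is Lipschitz, the left side of~\eqref{eq:barrier} is $o(\eps)=o(\dt)$.

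By Lemma~\ref{lem:barrier}, the strategy uses the best-paying mode on $\bigcup_j\Omega_j'$. By~\eqref{eq:margin}, the market path lies outside this set for an expected fraction of dates at most $C\eta+o(1)$. Since $\eta$ is arbitrary, the expected fraction of dates spent in any other mode tends to zero. By the Cauchy--Schwarz inequality, the expected running payoff tends to $V^*$.

\emph{The switching costs.} A switch from $i$ to $j$ requires $Q_j-\eps c_{ij}\ge Q_i$. By~\eqref{eq:poly} this forces $f_j\ge f_i$, and ties have probability zero. So at most $D-1$ switches occur in any run of dates on which the ranking of the payoffs is constant.

Let $g_n=(f_i-f_j)(t_n,Z_n)$ and $0<\beta<1/2$. Chebyshev's inequality, conditionally on $Z_n$, gives
\[
  \P(g_ng_{n+1}\le0)\le\E\min\Big\{1,\frac{C\dt\br{Z_n}^q}{g_n^2}\Big\}
  \le C(\dt)^\beta\,\E\big[\br{Z_n}^{q\beta}|g_n|^{-2\beta}\big]\le C(\dt)^\beta .
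\]
The last step uses H\"older's inequality and~\eqref{eq:margin}. The expected switching cost is thus $O(\eps N^{1-\beta})$. It tends to zero if $\beta>1-\theta$, where $\theta=1$ in case (ii). Hence $V^{\cR}\to V^*$.

\emph{The decision quality.} Since $V^{\rm ap}\to V^*$, the expected loss of running payoff of the a posteriori strategy tends to zero. On $\bigcup_j\Omega_j'$, any mode other than the best loses at least $2\eta$ per unit time. So this strategy also uses the best-paying mode on an expected fraction of dates tending to one, and $Q^{\cR}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Here $\gamma\to\infty$. Let $R>0$ be the constant in~\eqref{eq:lyap} for $q=1$. For $\beta>0$ take
\[
  f_1=0,\qquad f_2(z)=\beta(|z|-R),\qquad c_{12}=c_{21}=1,
\]
and start in mode $1$. The density is bounded, so~\eqref{eq:margin} holds. Also $V^*=\beta v$, where $v=\int_0^T\E(|Z_t|-R)^+dt>0$.

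Put $\overline U=U-\inf U$. We claim that, almost surely for large $M$,
\[
  (Q_2-Q_1)(t_n,z)\le\beta\,\overline U_{t_n}(z)/\gamma\qquad\text{for }n<N,\ |z|\le\ell .
\]
We have $\hV_2-\hV_1\le(Q_2-Q_1)^+$, and the terminal values vanish. On $G$ the kernels are supported in $\{|y|\le\ell\}$. The claim therefore follows by backward induction from
\[
  \beta\dt\,(|z|-R)+\frac\beta\gamma\hP_n\overline U_{t_{n+1}}(z)\le\frac\beta\gamma\overline U_{t_n}(z),
\]
which is a consequence of~\eqref{eq:lyap}.

Switching to mode $2$ requires $Q_2-Q_1\ge\eps$. It can thus happen only where $\overline U\ge\eps\gamma/\beta$ or $|z|>\ell$. Since $\liminf\eps\gamma>0$, for large $M$ the plant stays in mode $1$ unless $\sup_t|Z_t|\ge R_\beta$, where $R_\beta\to\infty$ as $\beta\to0$. By the Cauchy--Schwarz inequality,
\[
  V^{\cR}\le C\beta\,\P\big(\sup\nolimits_t|Z_t|\ge R_\beta\big)^{1/2},
\]
with $C$ independent of $\beta$. The paths of $Z$ are c\`adl\`ag and hence bounded. For small $\beta$ the right side is therefore at most $\eta\beta v=\eta V^*$.
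\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Since $\gamma\to\infty$ and $h\le M^{-\delta/r}$, the number $N$ is at least a positive power of $M$. The margin and moment conditions hold for these Gaussian features, and $V^*>0$. Theorem~\ref{thm:dec}(ii) gives the first two limits.

Since $\eps\gamma=O(h^2)\to0$, Theorem~\ref{thm:fast}(i) applies. The law $\pi_t$ is centered Gaussian with covariance $\frac r{2r+2}\Sigma_t$, and $f^*$ is positively homogeneous of degree one. Hence
\[
  \int_0^T\pi_t(f^*)\,dt=\sqrt{\frac r{2r+2}}\;V^*,
\]
which gives the last two limits.
\end{proof}

\end{document}
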